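\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Tr{\mathrm{Tr}\,}
\def\Ent{\mathrm{Ent}\,}
\def\artanh{\mathrm{artanh}\,}
\title{Range of validity of the TAP free energy for the SK spin glass\\ and its extension to the unstable region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The TAP free energy of the SK model with Gaussian bonds is examined to leading order in the system size, for magnetizations which may depend on the bonds. Plefka's two conditions together are proved to make it exact at every temperature. The first condition alone does so if and only if $T\ge 2/3$. For $T\ge2/3$ an explicit extension to the unstable region is constructed. Its minimum is the true free energy for all fields at once, and its relaxational dynamics converges from almost every initial state to a point which satisfies the TAP equations and the first condition up to vanishing errors. For $T<2/3$ no smooth extension by finitely many moments is extensively unstable throughout that region. Finally, at sufficiently low temperature and in zero field, the TAP equations have exponentially many solutions of any fixed index. Among them are stable solutions which satisfy the first condition and have negative entropy.
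\end{abstract}

\section{Introduction}
Thouless, Anderson and Palmer (TAP) \cite{tap} describe the states of the Sherrington-Kirkpatrick (SK) model \cite{sk} by an elementary function of the magnetizations $m_i$. This function cannot be right for all $m$. Plefka \cite{I} obtained the two conditions
\begin{equation}\label{cond}
x\equiv1-\beta^2(1-2q_2+q_4)\ge0,\qquad x_2\equiv1-2\beta^2(q_2-q_4)\ge0,\qquad q_j=N^{-1}\sum_i m_i^j ,
\end{equation}
where $\beta=1/T$. The first also appears in \cite{bm}. The second was rejected by Owen \cite{owen}, because its derivation treats $m$ as independent of the bonds, and it has become customary to regard every minimum with $x>0$ as a physical state. In \cite{mod} Plefka argued that the theory breaks down only through an inconsistency at $x<0$. He modified the equations there, so that a relaxational dynamics should be driven to the physical solutions. That work has no free energy for $x<0$ and supports the convergence by numerics. It also leaves the role of $x_2$ open.

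On the rigorous side, Chen, Panchenko and Subag \cite{cps} expressed the true free energy of a state with given $m$ by a variational problem of Parisi type. They characterized, by a one-parameter family of inequalities, when it equals the TAP value, and showed that $x\ge0$ is necessary. Gufler, Schertzer and Schmidt \cite{gss} related $x_2$ to an isolated eigenvalue of the Hessian when $m$ is independent of the bonds. They note that it is not established whether $x>0$ suffices for the validity of the TAP free energy.

The present work answers these questions. Section~2 shows that the two conditions (\ref{cond}) suffice at all temperatures, and that the first alone suffices precisely for $T\ge2/3$. Section~3 supplies, for $T\ge2/3$, a free energy and a convergent dynamics of the kind sought in \cite{mod}, and finds an obstruction for $T<2/3$. Section~4 shows that the customary rule is false in the zero field model at low temperature: exponentially many stable solutions have $x$ close to one and negative entropy.

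\section{Validity conditions revised}
The bond matrix $J$ belongs to the Gaussian orthogonal ensemble (GOE), with $\E J_{ij}^2=(1+\delta_{ij})/N$. Its diagonal has norm $o(1)$ and is kept only for convenience. A factor $\beta$ is absorbed in the fields $h$ and in all free energies. With $H(m)=\frac\beta2\,m\cdot Jm$, the partition function is $Z(h)=\sum_{\sigma\in\{\pm1\}^N}e^{H(\sigma)+h\cdot\sigma}$ and the TAP free energy is
\begin{equation}\label{F}
F(m)=-H(m)-h\cdot m-\sum_i s(m_i)-\frac{N\beta^2}4(1-q_2)^2 ,
\end{equation}
where $s(a)=-\sum_\pm\frac{1\pm a}2\ln\frac{1\pm a}2$. For $h=0$ it is written $F_0$. The TAP equations are $\nabla F=0$. With $v_i=1-m_i^2$ the Hessian is
\begin{equation}\label{hess}
\nabla^2F=\mathrm{diag}(1/v_i)+\beta^2(1-q_2)-\beta J-\frac{2\beta^2}N\,mm^T .
\end{equation}
Site averages are denoted by $\langle\cdot\rangle$, the Euclidean norm by $|\cdot|$, and the empirical law of the $m_i$ by $\mu_m$. The quantities $q_j$ and $x$ are defined in the same way for any law $\mu$ on $[-1,1]$. Under integrals $v=1-a^2$. We put $x_-=\max(-x,0)$, and ``whp'' means with probability tending to one as $N\to\infty$.

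The meaning of exactness is taken from \cite{cps}. Independent samples from a pure state with magnetization $m$ have overlap $q_2$ with $m$ and with each other. Accordingly let $B_\ell(m,\varepsilon)$ be the set of $\ell$-tuples of configurations with $|\sigma^a\cdot m/N-q_2|<\varepsilon$ for all $a$ and $|\sigma^a\cdot\sigma^b/N-q_2|<\varepsilon$ for $a\ne b$. Theorem~1 of \cite{cps} states that for $\delta>0$, small $\varepsilon$ and large $\ell$, whp
\begin{equation}\label{cps}
\Big|\frac1\ell\ln\sum_{B_\ell(m,\varepsilon)}e^{\sum_aH(\sigma^a)}+F_0(m)+N\Delta_\beta(\mu_m)\Big|\le\delta N\qquad\text{for all }m\in[-1,1]^N .
\end{equation}
After a change of the time variable, their formula for the defect $\Delta_\beta$ reads as follows. Put $L=\beta^2(1-q_2)$. For nondecreasing $\zeta:[0,L]\to[0,1]$ let $\phi_\zeta(t,y)$ solve
\[
2\partial_t\phi+\partial_y^2\phi+\zeta(t)(\partial_y\phi)^2=1,\qquad\phi(L,y)=\ln2\cosh y .
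\]
Then $\Delta_\beta(\mu)=\sup_\zeta\Delta_\beta(\mu,\zeta)$, where
\begin{equation}\label{Delta}
\Delta_\beta(\mu,\zeta)=\int\Big\{s(a)-\inf_y\big[\phi_\zeta(0,y)-ay\big]\Big\}\mu(da)-\frac12\int_0^L(1-\zeta)\Big(q_2+\frac t{\beta^2}\Big)dt .
\end{equation}
The choice $\zeta=1$ gives zero, so $\Delta_\beta\ge0$. The TAP free energy is called \emph{exact at $m$} if $\Delta_\beta(\mu_m)=0$. Since (\ref{cps}) is uniform, $m$ may depend on $J$ in any way.

\begin{theorem}\label{T1}
(a) At every temperature, $F$ is exact at each $m$ with
\begin{equation}\label{suff}
x\ge0\qquad\text{and}\qquad\beta^2(1-q_2)\le3/2 .
\end{equation}
In particular it is exact wherever both conditions (\ref{cond}) hold.

(b) For $\beta\le3/2$, $F$ is exact at $m$ if and only if $x\ge0$.

(c) For each $\beta>3/2$ there is $c>0$ such that whp, for some fields $h$ depending on $J$, $F$ has a local minimum with positive definite Hessian, $x\ge c$ and $\Delta_\beta\ge c$.
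\end{theorem}

For the proof let $B$ be a Brownian motion and let $dM=V\,dB$, with $V=1-M^2$ and $M_0$ of law $\mu$. Put $g(t)=\E M_t^2-q_2-t/\beta^2$. It\^o's formula gives
\begin{equation}\label{g}
g(0)=0,\qquad g'=\E V^2-\beta^{-2},\qquad g'(0)=-x/\beta^2,\qquad g''=\E(4V^2-6V^3).
\end{equation}
The next lemma is a quantitative form of the criterion in \cite[Proposition 13]{cps}. All lemmas are proved in the appendix.

\begin{lemma}\label{Lg}
There is $c_\beta>0$ such that for all $\mu$, $\zeta$ and $t\le L$,
\[
\Delta_\beta(\mu,\zeta)\le\frac12\int_0^L(1-\zeta)\,g,\qquad\Delta_\beta(\mu)\ge c_\beta\Big(\int_0^tg\Big)_+^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
(a) We may assume $q_2<1$. Let $a(t)=\E V_t^2$. By the Cauchy-Schwarz inequality and since $\E V_t$ decreases, $\E V_t^3\ge a^2/\E V_t\ge a^2/(1-q_2)$. Hence $a'\le a\{4-6a/(1-q_2)\}$, so $a$ never exceeds the larger of $a(0)$ and $\frac23(1-q_2)$. Thus
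\begin{equation}\label{inv}
\beta^2g'(t)\le\max\big\{-x,\ \tfrac23\beta^2(1-q_2)-1\big\}.
\end{equation}
Under (\ref{suff}) this gives $g\le0$ and $\Delta_\beta=0$. The identity $2\beta^2(1-q_2)=3-2x-x_2$ shows that (\ref{cond}) implies (\ref{suff}).

(b) For $\beta\le3/2$ one has $\frac23\beta^2(1-q_2)\le\beta\langle v^2\rangle^{1/2}=\sqrt{1-x}$, so (\ref{inv}) gives $g(t)\le x_-t/\beta^2$. If $x<0$, then $L>1$, and $|g''|\le2$ gives $\int_0^tg\ge t^3/6$ at $t=x_-/\beta^2\le1$. By Lemma~\ref{Lg}, with a new constant,
\begin{equation}\label{two}
c_\beta\,x_-^6\le\Delta_\beta\le x_-\qquad(\beta\le3/2).
\end{equation}

(c) Fix $b$ with $3/2<b<\min(\beta,1.9)$, and let $S$ consist of the first $n=\lfloor b^2N/\beta^2\rfloor$ sites. Then $\beta J_{SS}=(b+o(1))W$ with $W$ a GOE matrix of size $n$. Let $e$ be its lowest unit eigenvector and $\sigma_i=\mathrm{sign}\,e_i$. Take $m_i=\sigma_i\sqrt{1-v}$ on $S$ and $v_i=1/N$ elsewhere, and define $h$ by $\nabla F(m)=0$.

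For $v=1/b$ and $N\to\infty$, eq.~(\ref{g}) gives $g'(0)=0$ and $\beta^2g''(0)=4-6/b>0$. So $\int_0^tg>0$ for some $t<1$. This persists for $v$ slightly below $1/b$, where $x\to1-b^2v^2>0$. Fix such a $v$ with $2b(1-v)<1.8$. Then $x$ and $\Delta_\beta$ are bounded away from zero.

Up to $o(1)$, the $S$ block of (\ref{hess}) is $b\{z-W-2b(1-v)\sigma\sigma^T/n\}$ with $z=bv+1/(bv)>2$. One has $(\sigma\cdot e)^2/n\to2/\pi$, and given $e$ the other eigenvectors are uniformly distributed in $e^\perp$. The semicircle law therefore gives, in probability,
\[
\frac1n\,\sigma\cdot(z-W)^{-1}\sigma\to\frac{2/\pi}{z+2}+\Big(1-\frac2\pi\Big)bv\le1-\frac3{2\pi}<0.53 .
\]
As $1.8\times0.53<1$, the block is whp bounded below by a positive constant. The complementary block is at least $N-O(1)$ and the off-diagonal block is bounded. The Hessian is thus positive definite.
\end{proof}

The use of (\ref{g}) goes back to Jagannath and Tobasco \cite{jt}, who proved that the de Almeida-Thouless condition implies replica symmetry for $\beta\le3/2$ in a uniform field. For that equilibrium problem the restriction has since been removed \cite{lop}. Part (c) shows that for TAP minima in general fields it is a true threshold. The underlying change of sign at $m_i^2=1/3$ is also known in community detection \cite{clm}.

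\section{The modified TAP free energy}
The main observation of \cite{mod} is that the bulk spectrum of (\ref{hess}) stays positive for $x<0$, so that nothing expels a relaxational dynamics from this region. The gap, however, is only of order $x^2$. A penalty of order $x^2$ in the free energy shifts the spectrum at order $|x|$, and can therefore overcome the gap. This suggests the definition
\begin{equation}\label{Fstar}
F^*(m)=F(m)+\frac N4\,x_-^2 .
\end{equation}
Its stationary points solve the modified equations $m_i=\tanh y_i^*(m)$, where
\begin{equation}\label{modeq}
y_i^*(m)=h_i+\beta\sum_jJ_{ij}m_j-\beta^2\big\{1-q_2-2x_-(1-m_i^2)\big\}m_i .
\end{equation}
As in \cite{mod}, only the reaction term is changed, and only for $x<0$. In contrast to \cite{mod}, its coefficient now depends on the site. The equations of motion are
\begin{equation}\label{flow}
\dot m_i=-m_i+\tanh y_i^*(m),\qquad m(0)\in(-1,1)^N .
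\end{equation}

\begin{theorem}\label{T2}
Let $\beta\le3/2$ and $\delta>0$. There is $c>0$ such that whp the following statements hold simultaneously for all $h\in\R^N$.

(a) At every $m\in(-1,1)^N$ with $x\le-\delta$, the Hessian of $F^*$ has at least $cN$ eigenvalues below $-c$.

(b) Every trajectory of (\ref{flow}) converges to a stationary point of $F^*$. For Lebesgue almost every $m(0)$ the limit satisfies $x>-\delta$, $\max_i|\partial_iF|\le2\delta$ and $\Delta_\beta\le\delta$.

(c) $\big|\min_{m\in[-1,1]^N}F^*(m)+\ln Z(h)\big|\le\delta N$.
\end{theorem}

By Legendre duality, (c) says that \emph{for $T\ge2/3$ the exact Gibbs potential is, up to $o(N)$, the convex envelope of $F^*$ at $h=0$}. In this range it is an unconstrained form, uniform in the fields, of the variational principle asked for in \cite{cp}. The range includes the part $2/3\le T<1$ of the spin glass phase.

Two bounds on the spectral edge are needed. The second is a uniform version of the theorem of Pastur \cite{pastur}.

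\begin{lemma}\label{Lp}
Let $D=\mathrm{diag}(d_i)$.

(i) If $D$ is deterministic, $u<\min d_i$ and $t>0$, then $\lambda_{\min}(D-\beta J)\ge u-\beta^2\langle(d-u)^{-1}\rangle-t$ with probability at least $1-e^{-Nt^2/4\beta^2}$.

(ii) For $C,t>0$ there is $c>0$ such that whp the following holds for all $w,d\in\R^N$ with $\langle w^2\rangle=1$ and with $|w_i|,|d_i|\le C$ on the support of $w$. The matrix $D-\beta J$ has at least $cN$ eigenvalues below $\langle w^2d\rangle-2\beta\langle w\rangle+t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
(a) For $x<0$ the Hessian of $F^*$ differs by a matrix of rank at most two from $D-\beta J$, with
\[
d_i=1/v_i+\beta^2\langle v\rangle-2\beta^2x_-(3v_i-2).
\]
Put $r=\langle v^2\rangle^{1/2}$, so that $\beta\ge\beta r=\sqrt{1+x_-}>1$. For $w=v/r$,
\begin{equation}\label{edge}
\langle w^2d\rangle-2\beta\langle w\rangle=\frac{\langle v\rangle}{r^2}(\beta r-1)^2-2\beta^2x_-\Big(\frac{3\langle v^3\rangle}{r^2}-2\Big).
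\end{equation}
Here $\langle v\rangle/r^2\le1/r\le3/2$ and $x_-\ge2(\beta r-1)$. Moreover $3\langle v^3\rangle/r^2-2\ge3r-2\ge2(\beta r-1)$. So (\ref{edge}) is at most $-6(\beta r-1)^2$. Now set $w_i=0$ where $v_i<\eta$, and normalize again. This changes (\ref{edge}) by $O(\eta)$, uniformly in $m$, and Lemma~\ref{Lp}(ii) applies.

(b) For fixed $N,J,h$ the map $y^*$ is bounded and Lipschitz. Each trajectory therefore stays in a compact subset of the open cube. Since $\nabla F^*=\artanh m-y^*$, one has $\dot m_i=-\theta_i(t)\,\partial_iF^*$ with $\theta_i$ between two positive constants. The function $F^*$ is $C^1$ and semianalytic, so it obeys the \L ojasiewicz gradient inequality \cite{kur}. By the standard argument the trajectory has finite length and converges to a stationary point.

Near a stationary point with $x\le-\delta$ the flow is smooth. Its linearization $-\mathrm{diag}(v_i)\nabla^2F^*$ has a positive eigenvalue by (a). By the centre-stable manifold theorem, the points whose forward orbits stay in a small neighbourhood form a null set. Countably many such neighbourhoods cover all these stationary points, and the flow maps are bi-Lipschitz. As in \cite{lsjr}, the initial states attracted to them form a null set. At any other limit $|\partial_iF|=2\beta^2x_-|m_i|v_i\le2\delta$, and (\ref{two}) bounds $\Delta_\beta$.

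Part (c) is proved in the appendix.
\end{proof}

The restriction on the temperature is not caused by the particular penalty in (\ref{Fstar}).

\begin{theorem}\label{T3}
Let $\beta>3/2$ and $k\ge2$. Let $\Pi(q_2,q_4,\dots,q_{2k})$ be a $C^1$ function which vanishes for $x\ge0$ and is $C^2$ for $x<0$. There are $c>0$ and, for large $N$, deterministic $m\in(-1,1)^N$ with $x\le-c$ at which the Hessian of $F+N\Pi$ has whp at most $k$ eigenvalues below $c$.
\end{theorem}

\begin{proof}
Let $\psi(a)=v^2-\beta^{-2}-(v-\beta^{-1})^4$. For $\eta\ge0$ let $\mu_\eta$ minimize $\Pi-\eta\int\psi\,d\mu$ over all laws on $[-1,1]$, and put $\pi(a)=\sum_j(\partial\Pi/\partial q_{2j})\,a^{2j}$, evaluated at $\mu_\eta$. Every point in the support of $\mu_\eta$ minimizes $\pi-\eta\psi$. Hence $\pi''\ge\eta\psi''$ at those in $(-1,1)$.

Suppose that $x(\mu_\eta)<0$. Choose the $m_i$ in the support, with $\pm1$ replaced by $\pm(1-1/N)$, so that $\mu_m\to\mu_\eta$. Up to rank $k$ the Hessian is $D-\beta J$ with $d_i=1/v_i+\beta^2\langle v\rangle+\pi''(m_i)+o(1)$. For small $\theta$ and $\eta$, Lemma~\ref{Lp}(i) with $u=\beta^2\langle v\rangle+\theta$ bounds the lowest eigenvalue of this matrix from below, up to $o(1)$, by
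\begin{equation}\label{nogo}
\theta+\beta^2\int\Big\{v-\frac v{1+v(\eta\psi''-\theta)}\Big\}d\mu_\eta=\theta x+\eta\beta^2\int v^2\psi''d\mu_\eta+O(\theta^2+\eta^2).
\end{equation}
It remains to make (\ref{nogo}) positive. If $\Pi$ is negative for some law, then $x(\mu_0)<0$, and $\eta=0$ with a small $\theta<0$ will do.

Otherwise $\Pi\ge0$. On point masses with $v\downarrow1/\beta$ one has $\Pi=o(v-1/\beta)$, while $\psi$ grows linearly in $v-1/\beta$. For $\eta>0$ the minimum is thus negative, and $\int\psi\,d\mu_\eta>0$. This means
\[
0\le\int(v-\beta^{-1})^4d\mu_\eta<-x(\mu_\eta)/\beta^2 .
\]
Let $\eta\to0$ along a sequence on which $x(\mu_\eta)$ converges. If the limit is negative, a fixed small $\theta<0$ works. If it is zero, then $\int v^2\psi''d\mu_\eta\to\beta^{-2}(8-12/\beta)>0$, and $\theta=0$ works.
\end{proof}

\section{Stable solutions of negative entropy}
The fields in Theorem~\ref{T1}(c) are adapted to the bonds, and one might hope that nothing similar happens in zero field. At low temperature, however, the frozen spins of a metastable configuration can themselves supply such fields to a small set of soft spins.

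\begin{theorem}\label{T4}
Let $h=0$. Fix an integer $k\ge0$, a number $b>0$ and a law $\varpi$ with compact support in $[0,1)$ such that $b^2\int v^2d\varpi<1$. For every sufficiently large $\beta$, with $p=b^2/\beta^2$, there is $c>0$ such that whp the TAP equations have at least $e^{cN}$ exact solutions with the following properties.

(a) The empirical law of the $|m_i|$ is within quadratic Wasserstein distance $2p^4$ of $p\varpi+(1-p)\delta_1$.

(b) The Hessian (\ref{hess}) is nonsingular and has exactly $k$ negative eigenvalues. For $k=0$ it is at least $c$, and the minimum is surrounded by a barrier of height at least $cN$.
\end{theorem}

The entropy belonging to (\ref{F}) is $S_{\rm TAP}=\sum_is(m_i)-N\beta^2(1-q_2)^2/4$.

\begin{corollary}\label{C}
Let $h=0$ and $0<\delta<1$. For every sufficiently large $\beta$ there is $c>0$ such that whp $F$ has at least $e^{cN}$ local minima with
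\[
\nabla^2F\ge c,\qquad x\ge1-\delta,\qquad S_{\rm TAP}\le-cN,\qquad\Delta_\beta\ge c .
\]
\end{corollary}

\begin{proof}
Take $k=0$ and let $\varpi$ be the point mass at some $a<1$ with $s(a)<\delta/8$. Choose $b$ with $b^2(1-a^2)^2=\delta/2$. By Theorem~\ref{T4}(a), $x=1-\delta/2+O(p^3)$ and $S_{\rm TAP}/N=p\{s(a)-\delta/8\}+O(p^2)$. For constant $\zeta\in(0,1)$ one has $\phi_\zeta(0,y)=\zeta^{-1}\ln\E\{2\cosh(y+B_L)\}^\zeta-L/2$. The inequality $(2\cosh y)^\zeta\le2\cosh\zeta y$ then gives
\[
\Delta_\beta\ge(1-\zeta)\big\{\beta^2(1-q_2)^2/4-\langle s(m)\rangle/\zeta\big\},
\]
which is positive for $\zeta$ close to one.
\end{proof}

These minima lie in the region where the equations of \cite{mod} coincide with the original ones. They are therefore attracting fixpoints of the dynamics proposed there. The case $k\ge1$ shows that solutions with $x>0$ need not be stable. The case $k\ge2$ shows that the minima and index one saddles described in \cite{abm} do not exhaust the solutions.

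The construction starts from the gapped states found in \cite{mss,dgz} and used for slow mixing in \cite{sellke}. The input is \cite[Theorem 3]{dgz}, in the form stated in \cite[Proposition 2.2]{sellke}:
\begin{equation}\label{gap}
\parbox{0.82\textwidth}{there is $\gamma>0$ such that, for every $\delta>0$, whp some $\sigma\in\{\pm1\}^N$ has $\sigma_i(J\sigma)_i\ge4\gamma$ at all but $\delta N$ sites.}
\end{equation}
Put $n=\lfloor pN\rfloor$ and $\Lambda=\ln(1/p)$. In what follows $p$ is small and fixed, and $N\to\infty$. Constants $C$ do not depend on $p$. Let $R$ be a set of $N-n$ sites. A set $K\subset\{\pm1\}^R$ is called \emph{$\alpha$-large} if $|K|\ge\exp(N\Lambda^{-\alpha})$.

\begin{lemma}\label{Lmany}
Let $W$ be a GOE matrix of size $N$. For small $p$, whp the set of $\sigma\in\{\pm1\}^R$ with $\sigma_i(W_{RR}\sigma)_i\ge\gamma$ at all but $p^{30}N$ sites is $3$-large.
\end{lemma}

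Any large set of configurations can produce a prescribed field on the remaining sites, to any polynomial accuracy in $p$.

\begin{lemma}\label{Lsteer}
Given $\alpha,C_1>0$ and an integer $j\ge1$, there is $\alpha'$ such that the following holds for small $p$. Let $G$ be an $n\times(N-n)$ matrix of independent centred Gaussians of variance $1/N$. If $K$ is $\alpha$-large and $f\in\R^n$ has $|f|\le C_1\sqrt n$, then whp, uniformly in the deterministic $K$ and $f$, the set $\{\sigma\in K:|G\sigma-f|\le p^{j/3}\sqrt n\}$ is $\alpha'$-large.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T4}]
The last term of (\ref{hess}), which is the origin of the condition on $x_2$, has to be cancelled on the soft spins. We plant the required bonds, construct approximate solutions, and then remove the planting.

\emph{Step 1: planting.} Fix $n$ numbers in the support of $\varpi$ whose empirical law tends to $\varpi$. Assign them to $n$ distinct, uniformly random sites. Call this set $S$, its complement $R$, and the assigned numbers $a_i$. Take independent random signs $\varsigma_i$ and put $\xi_i=\varsigma_ia_i$ on $S$ and $\xi_i=0$ on $R$. Restrict $\varsigma$ to $k$ disjoint blocks of $S$ of size $\lfloor n/k\rfloor$, and let $P$ be the projection on the span of these $k$ vectors ($P=0$ if $k=0$). With an independent GOE matrix $W$, the planted bonds are
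\[
J=W+Q,\qquad\beta Q=\lambda P-\frac{2\beta^2}N\,\xi\xi^T .
\]
The constant $\lambda$ is fixed in Step 2 and does not depend on $p$.

The density of the planted law with respect to the GOE has second moment $\E\exp(\frac N2\Tr QQ')$, where primes denote an independent copy (compare \cite{pwbm}). The matrix $\beta Q$ is a combination, with bounded coefficients, of $k+1$ matrices $\xi^j(\xi^j)^T/n$. Each $\xi^j$ is supported on $S$, with entries $\varsigma_i$ times numbers in $[0,1]$. As $N/\beta^2\le2n/b^2$,
\[
\tfrac N2\Tr QQ'\le Cn\max_{j,l}X_{jl}^2,\qquad X_{jl}=\xi^j\cdot\xi'^l/n\in[-1,1].
\]
Averaging over the signs and comparing with sampling with replacement gives
\[
\E e^{\theta nX_{jl}}\le\E(\cosh\theta)^{|S\cap S'|}\le e^{np(\cosh\theta-1)}.
\]
If $p\cosh2C\le C$, the choice $\theta=2Cy$ yields $\P(|X_{jl}|\ge y)\le2e^{-Cny^2}$ for $0\le y\le1$. The second moment is therefore $O(N)$.

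\emph{Step 2: the Hessian.} For $\sigma\in\{\pm1\}^R$ let $m^\sigma$ equal $\xi$ on $S$ and $\sigma$ on $R$. Let $U_\sigma$ be the set of $m\in(-1,1)^N$ with $|m-m^\sigma|<p^4\sqrt N$. Put
\[
A(m)=\nabla^2F+\lambda P=\mathrm{diag}(1/v_i)+\beta^2(1-q_2)-\beta W+\frac{2\beta^2}N(\xi\xi^T-mm^T).
\]
We claim that for suitable $c_0,\lambda>0$, independent of $p$, whp
\begin{equation}\label{A}
A\ge2c_0\quad\text{and}\quad\lambda PA^{-1}P\ge3P\qquad\text{on every }U_\sigma .
\end{equation}
Given $m\in U_\sigma$, let $E=\{i:|m_i-m_i^\sigma|>p^2\}$, so that $|E|\le p^4N$. For a unit vector $z$,
\[
|(m-\xi)\cdot z|\le\sqrt N\,(2p^2+|z_{R\setminus E}|),\qquad(m\cdot z)^2-(\xi\cdot z)^2\le\sqrt p\,n+2p^{-1/2}\{(m-\xi)\cdot z\}^2 .
\]
The last term of $A$ thus contributes at least $-C\sqrt p-Cp^{-3/2}|z_{R\setminus E}|^2$ to $z\cdot Az$. On $R\setminus E$ one has $1/v_i\ge1/(2p^2)$. Also $\beta^2(1-q_2)=b^2\int v\,d\varpi+O(p^3)$. Hence
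\[
A\ge D_E-\beta W+b^2\int v\,d\varpi-C\sqrt p ,
\]
where $D_E$ is diagonal with entries $1$ on $E$, $(1-a_i^2)^{-1}$ on $S\setminus E$ and $p^{-3/2}$ on $R\setminus E$. This matrix depends on $\sigma$ and $m$ only through $E$.

By the assumption on $\varpi$ there is $u\in(0,\frac12)$ with
\[
4c_0\equiv u+b^2\int\Big(v-\frac v{1-uv}\Big)d\varpi=u\Big(1-b^2\int\frac{v^2}{1-uv}\,d\varpi\Big)>0 .
\]
Lemma~\ref{Lp}(i) with $t=c_0$ gives $A\ge3c_0-C\sqrt p$, with failure probability at most $\exp(-pNc_0^2/4b^2)$ for each $E$. There are at most $\exp(Cp^4\Lambda N)$ sets $E$, so the first part of (\ref{A}) follows.

A unit vector $e$ in the range of $P$ has entries at most $C/\sqrt n$ in modulus. Its restriction $e'$ to $S\setminus E$ therefore has $e\cdot e'\ge\frac12$. Whp $\beta\|W_{SS}\|\le3b$, and then $e'\cdot Ae'\le C_0$ with $C_0$ depending only on $b$ and $\varpi$. Thus $e\cdot A^{-1}e\ge(e\cdot e')^2/(e'\cdot Ae')\ge1/(4C_0)$, and $\lambda=12C_0$ completes (\ref{A}).

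\emph{Step 3: approximate solutions.} Write $\nabla F=\artanh m-y(m)$ with $y(m)=\beta Jm-\beta^2(1-q_2)m$. Given $Q$, $S$ and $\xi$, the blocks $J_{RR}=W_{RR}$, $G=J_{SR}=W_{SR}$ and $J_{SS}$ are independent. The vector
\[
f=\beta^{-1}\big\{\artanh\xi+\beta^2(1-q_2(m^\sigma))\,\xi\big\}-J_{SS}\,\xi\ \in\R^S
\]
does not depend on $\sigma$, and whp $|f|\le C\sqrt n$. By Lemma~\ref{Lmany} and Lemma~\ref{Lsteer} with $j=36$, whp there is an $\alpha'$-large set $K$ of gapped $\sigma$ with $|G\sigma-f|\le p^{12}\sqrt n$.

Let $\sigma\in K$. On $S$, the vector $y(m^\sigma)$ is within distance $bp^{12}\sqrt N$ of $\artanh\xi$. The entries of $G^T\xi$ are independent Gaussians of variance at most $p$, so whp at most $p^{30}N$ of them exceed $\gamma/2$ in modulus. Hence $\sigma_iy_i(m^\sigma)\ge\beta\gamma/2-b^2$ at all but $2p^{30}N$ sites of $R$. Put $\hat m^\sigma=\tanh y(m^\sigma)$. Then $\nabla F(\hat m^\sigma)=y(m^\sigma)-y(\hat m^\sigma)$, and whp $y$ has Lipschitz constant at most $C/p$. It follows that
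\begin{equation}\label{approx}
|\hat m^\sigma-m^\sigma|\le p^{11}\sqrt N,\qquad|\nabla F(\hat m^\sigma)|\le p^9\sqrt N\qquad(\sigma\in K).
\end{equation}

\emph{Step 4: removal of the planting.} Let $\mathcal E$ be the set of matrices $J$ for which there exist $S,\xi,P$, an $\alpha'$-large $K$ and points $\hat m^\sigma\in(-1,1)^N$ such that (\ref{approx}) holds and $A=\nabla^2F+\lambda P$ satisfies (\ref{A}). Its planted probability tends to one. By Step 1 and the Cauchy-Schwarz inequality, its GOE probability is at least of order $1/N$. By Gaussian concentration, a GOE matrix is whp within Frobenius distance $N^{-1/2}\ln N$ of $\mathcal E$. Such a perturbation changes Hessians by $o(1)$ and gradients by $o(\sqrt N)$. For the true bonds we thus have whp, for all $\sigma\in K$,
\[
A\ge c_0\quad\text{and}\quad\lambda PA^{-1}P\ge2P\quad\text{on }U_\sigma,\qquad|\nabla F(\hat m^\sigma)|\le2p^9\sqrt N .
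\]

\emph{Step 5: exact solutions.} Let $\theta$ lie in the range of $P$, with $|\theta-P\hat m^\sigma|\le p^7\sqrt N$. The function $F(m)+\frac\lambda2|Pm-\theta|^2$ has Hessian $A\ge c_0$ on $U_\sigma$. Its minimizer $m(\theta)$ over the closure of $U_\sigma$ therefore satisfies
\[
|m(\theta)-\hat m^\sigma|\le C\big(p^9\sqrt N+|\theta-P\hat m^\sigma|\big).
\]
It does not lie on a face of the cube, since $s$ has infinite slope there. So it is an interior point, and $dm=\lambda A^{-1}d\theta$.

The map $\theta\mapsto Pm(\theta)-\theta$ has the symmetric derivative $\lambda PA^{-1}P-P\ge P$. It is thus the gradient of a strongly convex function. At $\theta=P\hat m^\sigma$ its norm is at most $Cp^9\sqrt N$, so it vanishes at some admissible $\theta$. At the corresponding point $\nabla F=0$.

The Hessian $A-\lambda P$ is congruent to $1-\lambda A^{-1/2}PA^{-1/2}$. This matrix has $N-k$ eigenvalues equal to $1$ and $k$ eigenvalues at most $-1$. For $k=0$, strong convexity on $U_\sigma$ gives a barrier of order $p^8N$. This proves (b), and (a) holds on all of $U_\sigma$. Finally, a point belongs to $U_\sigma$ for at most $\exp(Cp^8\Lambda N)$ configurations $\sigma$. As $|K|\ge\exp(N\Lambda^{-\alpha'})$, exponentially many of the solutions are distinct.
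\end{proof}

\section{Conclusions}
For $T\ge2/3$ the programme of \cite{mod} can be carried out with the function (\ref{Fstar}). The sign of $x$ alone decides whether the TAP free energy is exact, the region $x<0$ becomes unstable, and relaxation leads to valid solutions. Below $T=2/3$ the first two of these statements fail in the sense of Theorems~\ref{T1}(c) and~\ref{T3}.

The results also clarify the role of the second condition. It is not needed for the stability of a solution, as Owen argued: the minima of Corollary~\ref{C} must violate it, by Theorem~\ref{T1}(a). Together with $x\ge0$, however, it guarantees exactness, and without it stability and $x>0$ do not even guarantee a positive entropy.

Nothing is proved here about the convergence of the original flow of \cite{mod}, or about the time needed by (\ref{flow}). The temperature at which unphysical minima with $x>0$ first appear in zero field also remains open. By Theorem~\ref{T1}(b) it is at most $2/3$, and by Corollary~\ref{C} it is positive.

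\section{Appendix}
\begin{proof}[Proof of Lemma \ref{Lg}]
Use $M$, started at $a$, as a control in the representation of $\phi_\zeta$ given in \cite{ac}. This gives
\[
\phi_\zeta(0,y)\ge\E\ln2\cosh\Big(y+\int_0^L\zeta M\,dt+B_L\Big)-\frac12\int_0^L(\zeta\,\E M^2+1)\,dt .
\]
Now $\ln2\cosh Y\ge M_LY+s(M_L)$. Moreover $\E M_LM_t=\E M_t^2$, $\E M_LB_L=\int_0^L\E V$ and $\E s(M_L)=s(a)-\frac12\int_0^L\E V$. Hence $\phi_\zeta(0,y)-ay\ge s(a)-\frac12\int_0^L(1-\zeta)\E M^2$, which is the first bound.

For the second take $\zeta=1-\eta$ on $[0,t)$ and $\zeta=1$ afterwards, with $\eta\le\frac12$. Then $\phi_\zeta(0,y)=\chi(1-\eta)-t/2$, where $\chi(\theta)=\theta^{-1}\ln\E\{2\cosh(y+B_t)\}^\theta$. One has $\chi(1)=\ln2\cosh y+t/2$. The derivative $\chi'(1)$ is the relative entropy of the tilted law of $B$. By Girsanov's theorem it equals $\frac12\int_0^t\E M^2$ with $M_0=\tanh y$. Since $\ln\cosh$ is Lipschitz, $\chi''$ is bounded on $[\frac12,1]$, uniformly in $y$ and $t\le\beta^2$. Insert $y=\artanh a$ in (\ref{Delta}), with a limit for $a=\pm1$. This gives $\Delta_\beta\ge\frac\eta2\int_0^tg-C_\beta\eta^2$, and it remains to optimize $\eta$.
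\end{proof}

\begin{proof}[Proof of Lemma \ref{Lp}]
(i) On the unit sphere, the increments of $z\cdot Jz$ have no larger variance than those of $2Y\cdot z/\sqrt N$, with $Y$ a standard Gaussian vector. The Sudakov-Fernique inequality gives
\[
\E\lambda_{\min}\ge u+\E\min_{z\in\R^N}\big\{z\cdot(D-u)z-2\beta\,Y\cdot z/\sqrt N\big\}=u-\beta^2\langle(d-u)^{-1}\rangle .
\]
As a function of standard Gaussians, $\lambda_{\min}$ has Lipschitz constant $\beta\sqrt{2/N}$. This gives the tail bound.

(ii) Let $I$ be the support of $w$, so that $|I|\ge N/C^2$, and let $e=\langle w^2d\rangle-2\beta\langle w\rangle$. Let $\varphi$ be the piecewise linear function equal to $1$ below $e+t/2$ and to $0$ above $e+t$. By interlacing it suffices to bound $X=N^{-1}\Tr\varphi((D-\beta J)_{II})$ from below. This variable has Lipschitz constant $O(1/N)$, so a fixed deviation from its mean has probability $e^{-c'N^2}$. As in \cite{subag}, this beats a union bound over $I$ and over a net of $e^{O(N)}$ values of $(d_I,e)$ in the maximum norm. It remains to show that $\E X$ is bounded below, uniformly for large $N$.

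Otherwise take a sequence with $\E X\to0$ along which $|I|/N\to\rho$ and the empirical law of $(w_i,d_i)_{i\in I}$ converges. By \cite{pastur} the spectrum converges to the free convolution of the limiting law of $d$ with a semicircle of variance $\rho\beta^2$. By \cite{biane} its lower edge is the supremum of $u-\rho\beta^2\E(d-u)^{-1}$ over $u$ below the support of $d$. The inequality $\beta^2/(d-u)\ge2\beta w-w^2(d-u)$ shows that this edge is at most $\lim e$. Hence $\E X$ has a positive limit, a contradiction.
\end{proof}

The proofs of Theorem~\ref{T2}(c) and Lemma~\ref{Lsteer} use the following device, in which $\mathrm{Ent}$ denotes the Shannon entropy.

\begin{lemma}\label{Ltilt}
Let $w\ge0$ be a nonzero weight on the configurations of at most $N$ spins, and let $\kappa>0$. There is $m$ such that the law $\nu\propto w(\sigma)e^{2\kappa m\cdot\sigma}$ has mean $m$ and satisfies
\[
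\E_\nu e^{y\cdot(\sigma-m)}\le e^{|y|^2/4\kappa}\quad\text{for all }y,\qquad\E_\nu\ln w+\Ent\nu\ge\ln\sum_\sigma w(\sigma)-\kappa N .
\]
\end{lemma}

\begin{proof}
Let $m$ maximize $\ln\sum_\sigma w(\sigma)e^{2\kappa m\cdot\sigma}-\kappa|m|^2$. Stationarity gives the mean. Comparison with the points $m+y/2\kappa$ and $0$ gives the two inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(c)]
We work on the event $\|J\|\le3$. The Gibbs potential $\mathcal G(m)$ is the minimum of $-\E_\nu H-\Ent\nu$ over laws $\nu$ with mean $m$, and $-\ln Z(h)=\min_m\{\mathcal G(m)-h\cdot m\}$. First we show that for every $t>0$, whp
\begin{equation}\label{up}
\mathcal G(m)\le F_0(m)+N\Delta_\beta(\mu_m)+tN\qquad\text{for all }m .
\end{equation}
Put $\tau^a=\sigma^a-m$ and $\bar\tau=\ell^{-1}\sum_a\tau^a$. On $B_\ell(m,\varepsilon)$,
\begin{equation}\label{gram}
|\tau^a\cdot\tau^b/N-(1-q_2)\delta_{ab}|\le3\varepsilon,\qquad|\bar\tau|^2\le(\ell^{-1}+3\varepsilon)N .
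\end{equation}
Let $\nu$ be the one-replica marginal of the Gibbs measure on $B_\ell(m,\varepsilon)$. By subadditivity of the entropy, $\E_\nu H+\Ent\nu$ is at least the first term in (\ref{cps}). By (\ref{gram}) the mean $m'$ of $\nu$ is close to $m$. It can be moved to $m$ by flipping spin $i$, in the appropriate direction, with total probability $|m_i-m_i'|/2$. If $\rho$ is the mean fraction of flipped spins, energy and entropy change by $O(\sqrt\rho\,N)$. Thus (\ref{cps}) gives (\ref{up}).

A minimizer of $F^*$ is an interior point, and by part (a) it has $x>-t$. Then (\ref{two}) and (\ref{up}) give $-\ln Z(h)\le\min F^*+2tN$.

For the converse it suffices to treat an arbitrary measurable choice $h=h(J)$. Lemma~\ref{Ltilt} with $w=e^{H+h\cdot\sigma}$ gives a Gibbs measure $\nu$ with mean $m$ such that
\begin{equation}\label{low}
\mathcal G(m)=-\E_\nu H-\Ent\nu,\qquad-\ln Z(h)\ge\mathcal G(m)-h\cdot m-\kappa N .
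\end{equation}
To show that $x_-$ is small at $m$, we add weak independent bonds. Let $\tilde H(\sigma)=\frac12\sigma\cdot\tilde J\sigma$ with an independent GOE matrix $\tilde J$, and let $\eta^2=\kappa/2$. Then $H+\eta\tilde H$ is an SK Hamiltonian with $\beta'^2=\beta^2+\eta^2$. Take $\ell$ large, and then $\varepsilon$ small with $3\ell\varepsilon\le1$.

Under $\nu$ the variable $H-\ln\nu$ has mean $-\mathcal G(m)$ and variance $O(N^2)$. It therefore exceeds $-\mathcal G(m)-tN$ with probability bounded below. Let $\mathcal C$ be the set of tuples in $B_\ell(m,\varepsilon)$ for which this holds in every replica. The covariance matrix of $\nu$ is at most $1/2\kappa$, so $\nu^{\otimes\ell}(B_\ell(m,\varepsilon))\to1$ and $\nu^{\otimes\ell}(\mathcal C)$ is bounded below. Put
\[
X=\eta\sum_a\tilde H(\tau^a),\qquad Y=\int_{\mathcal C}e^{X-\frac12\mathrm{Var}X}\,d\nu^{\otimes\ell}.
\]
Given $J$, one has $\E Y=\nu^{\otimes\ell}(\mathcal C)$ and
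\[
\E Y^2=\int_{\mathcal C^2}\exp\Big\{\frac{\eta^2}{2N}\sum_{a,b}(\tau^a\cdot\tau'^b)^2\Big\}d\nu^{\otimes2\ell}\le2^{\ell^2/2}.
\]
For the last bound fix the $\tau'^b$, whose Gram matrix has norm at most $2N$ by (\ref{gram}). For each $a$ linearize the squares with a standard Gaussian $z\in\R^\ell$. Lemma~\ref{Ltilt} then bounds the integral over $\tau^a$ by $\E e^{|z|^2/4}=2^{\ell/2}$.

By the Paley-Zygmund inequality, $Y\ge\frac12\E Y$ with probability bounded below. Furthermore $\eta\sum_a\tilde H(\sigma^a)=\eta\ell\{\tilde H(m)+m\cdot\tilde J\bar\tau\}+X$ and $\mathrm{Var}X\ge\eta^2\sum_a|\tau^a|^4/2N$. Using (\ref{gram}) and $\|\tilde J\|\le3$, we obtain
\[
\frac1\ell\ln\sum_{B_\ell(m,\varepsilon)}e^{\sum_a(H+\eta\tilde H)(\sigma^a)}\ge-\mathcal G(m)+\eta\tilde H(m)+\frac{N\eta^2}4(1-q_2)^2-2tN
\]
with conditional probability bounded below. Comparison with (\ref{cps}) at $\beta'$ gives
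\begin{equation}\label{fresh}
\mathcal G(m)\ge F_0(m)+N\Delta_{\beta'}(\mu_m)-3tN .
\end{equation}
This inequality does not involve $\tilde J$, so it holds whp over $J$.

Extending $\zeta$ by the value $1$ does not change $\phi_\zeta(0,\cdot)$. By (\ref{Delta}), Lemma~\ref{Lg} and $g(u)\le u$,
\[
\Delta_{\beta'}(\mu,\zeta)-\Delta_\beta(\mu,\zeta)=\frac{\beta^{-2}-\beta'^{-2}}2\int_0^L(1-\zeta(u))\,u\,du\ge(\beta^{-2}-\beta'^{-2})\,\Delta_\beta(\mu,\zeta).
\]
With (\ref{up}) and (\ref{fresh}) this yields $(\beta^{-2}-\beta'^{-2})\Delta_\beta(\mu_m)\le4t$. If $t$ is small enough, given $\kappa$, then $x_-^2\le\kappa$ by (\ref{two}). Now (\ref{low}) and (\ref{fresh}) give $-\ln Z(h)\ge F^*(m)-(3t+2\kappa)N$.
\end{proof}

The last two proofs use Gaussian hypercontractivity \cite{od}. If $X,X'$ are standard Gaussian vectors with correlation $\rho$ and $0\le\varphi\le1$, then
\begin{equation}\label{hyp}
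\E\,\varphi(X)\varphi(X')\le(\E\varphi)^{2/(1+|\rho|)} .
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lmany}]
Put $\eta=\Lambda^{-2}$ and write $W_{RR}=\sqrt{1-\eta}\,W'+\sqrt\eta\,W''$ with independent copies $W',W''$. Choose $\sigma$ uniformly among the configurations with the fewest sites at which $\sigma_i(W'\sigma)_i<3\gamma$. By (\ref{gap}), whp there are at most $p^{31}N$ such sites. Given $\sigma$, the variables $\sigma_i(W''\sigma)_i$ are independent Gaussians of variance at most one, up to a common shift $o(1)$. As $e^{-\gamma^2/2\eta}\ll p^{31}$, whp $\sigma$ belongs to the set $K$ of the lemma.

Let $\pi$ be the conditional law of $\sigma$ given $W_{RR}$. Then whp $\pi(K)\ge\frac12$. By gauge symmetry each configuration is chosen with total probability $2^{-|R|}$. Two conditionally independent samples of $W'$ have correlation $1-\eta$, so (\ref{hyp}) gives
\[
\E\sum_\sigma\pi(\sigma)^2\le2^{|R|-2|R|/(2-\eta)}\le2^{-\eta|R|/2}.
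\]
Hence whp $|K|\ge\pi(K)^2/\sum_\sigma\pi(\sigma)^2\ge2^{\eta|R|/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lsteer}]
We first find one $\sigma\in K$ with
\begin{equation}\label{one}
|G\sigma-f|\le p^{2/5}\sqrt n ,
\end{equation}
by combining a second moment with concentration, in the manner of \cite{frieze}. Apply Lemma~\ref{Ltilt} to the indicator of $K$, with $\kappa=\Lambda^{-\alpha}/2$. Then $\kappa N\le\Ent\nu\le\sum_is(m_i)\le\sum_i(1-m_i^2)^{1/2}$. So $r^2N\equiv\sum_i(1-m_i^2)$ satisfies $\kappa\le r\le1$.

With $\nu$-probability at least $\frac12$ one has $|m\cdot(\sigma-m)|\le|m|/\sqrt\kappa$. Since $|\sigma-m|^2=r^2N-2m\cdot(\sigma-m)$, on this event
\[
\sigma=m+r\sqrt N\,u+O(1),
\]
where $u$ is a unit vector orthogonal to $m$ and the error is bounded as $N\to\infty$. Let $\pi$ be the conditional law of $u$. The vectors $X_u=\sqrt N\,Gu$ are standard Gaussian and jointly independent of $Gm$. Condition on $Gm$, whose norm is whp at most $2\sqrt n$, and put $f'=(f-Gm)/r$.

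The ball $U$ of radius $\sqrt{pn}$ around $f'$ has Gaussian measure $e^{-n\omega}$ with $\omega\le\Lambda+C/\kappa^2$. Let $Y=\pi\{u:X_u\in U\}$. By (\ref{hyp}) and the first inequality of Lemma~\ref{Ltilt},
\[
\frac{\E Y^2}{(\E Y)^2}\le\int e^{2n\omega|u\cdot u'|}d\pi^{\otimes2}\le\exp\Big\{\frac{n^2\omega^2}{\kappa r^2N}+o(N)\Big\}\le\exp(np\Lambda^C).
\]
Thus $\min_u|X_u-f'|\le\sqrt{pn}$ with probability at least $\exp(-np\Lambda^C)$. This minimum is a $1$-Lipschitz function of standard Gaussians. By concentration it is whp at most $\sqrt{pn}\,\Lambda^{C'}$, which gives (\ref{one}) for small $p$.

Next split $K$ into $\lfloor|K|^{1/2}\rfloor$ parts, each of them $(\alpha+1)$-large, and apply this result to each part. By Markov's inequality, whp at least half of the parts contain a solution of (\ref{one}). The solutions therefore form an $(\alpha+1)$-large set. This settles $j=1$.

For the step from $j$ to $j+1$ put $\eta=p^{j/3}$ and write $G=\sqrt{1-\eta^2}\,G_1+\eta G_2$ with independent copies of $G$. Apply the case $j$ to $G_1$, with $2C_1$ in place of $C_1$. For an $\alpha'$-large set of $\sigma$, the residual $f-\sqrt{1-\eta^2}\,G_1\sigma$ then has norm at most $\eta\sqrt n$. Cover the ball of this radius by at most $(3/p)^n$ balls of radius $p\eta\sqrt n$. One of them, with centre $\eta f_1$ and $|f_1|\le\sqrt n$, contains the residuals of an $(\alpha'+1)$-large set. Apply the preceding paragraph to this set, $G_2$ and $f_1$. On an $(\alpha'+2)$-large set one obtains
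\[
|G\sigma-f|\le\eta\,(p^{2/5}+p)\sqrt n\le p^{(j+1)/3}\sqrt n .\qedhere
\]
\end{proof}

\end{document}
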